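\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\begin{document}

\title{Sharp Bounds on the Consensus Value of Balanced Linear Networks with Nearly Constant Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately a limiting system with constant delays predicts the consensus value of a linear network with time-varying delays. The network has $n\geq3$ agents and is strongly connected and balanced, with weighted degrees at most one. The initial functions are $1$-Lipschitz with values in $[0,1]$. During the $k$th unit of time the delays differ from constants in $[0,h]$ by at most $\eps_k\leq1$, where $\eps_k$ is nonincreasing. Up to factors depending only on $h$, the worst-case error is $\min\{1,(\sum_{k\leq n^2}\eps_k^2)^{1/2}\}$ over directed networks and $\min\{1,(\sum_{k\leq n^2}\eps_k^2/k)^{1/2}\}$ over undirected networks. Both lower bounds are attained on rings by smooth, eventually constant delays. In particular, a formula of Hui for the consensus value is not exact, and these bounds give the sharp order of its error.
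\end{abstract}

\section{Introduction}

A consensus protocol is usually run in order to compute something, so the value on which the agents agree matters. An agent that does not know the delays on its incoming links has to compare old states of its neighbors with its own current state. This gives the dynamics
\begin{equation}\label{sys}
\dot x_i(t)=\sum_{j=1}^n a_{ij}\,[x_j(t-\tau_{ij}(t))-x_i(t)],\qquad i=1,\ldots,n.
\end{equation}
On a strongly connected graph with bounded delays, all states converge to a common value $\alpha$ \cite{Moreau,PC}. For constant delays this value is known explicitly \cite{CHHR,SDJ,Atay}. If the graph is balanced, $\tau_{ij}\equiv h_{ij}$, and the initial function is $\phi$, it equals
\begin{equation}\label{star}
\alpha^*=\frac1N\Big(\sum_i\phi_i(0)+\sum_{i,j}a_{ij}\int_{-h_{ij}}^0\phi_j(t)\,dt\Big),\qquad N=n+\sum_{i,j}a_{ij}h_{ij}.
\end{equation}

Hui \cite{Hui} studied delays satisfying $\tau_{ij}(t)\to h_{ij}$ by passing to the \emph{limiting delay system}, whose delays are the constants $h_{ij}$. Corollary 3.1 of \cite{Hui} asserts that both semistability and the value \eqref{star} carry over to \eqref{sys}. Semistability does carry over, but the value need not, as a two-agent example below shows. Similar discrepancies have been observed for asynchronous iterations \cite{LB}. The closest quantitative results known to us are positive lower bounds on the influence of each agent, for time-varying weights \cite{MMN} and for delayed type-symmetric networks \cite[Lemma 1]{PC}. They do not determine how close the delays must be to constants for \eqref{star} to be accurate in a large network.

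In this report we answer that question up to constant factors, for monotone bounds on the delay mismatch and under the normalizations of Section~\ref{prelim}. A mismatch of constant size $\delta$ causes a worst-case error of order $\min\{1,\delta n\}$ on balanced networks and of order $\min\{1,\delta\sqrt{\log n}\}$ on undirected networks. For a decaying mismatch $\delta\eps_k$, the worst-case error tends to zero with $\delta$ uniformly in $n$ exactly when
\[
\sum_k\eps_k^2<\infty\quad\text{(balanced)},\qquad\qquad \sum_k\eps_k^2/k<\infty\quad\text{(undirected)}.
\]
The upper bounds involve no spectral gap and no lower bound on the nonzero weights. The delays need not be differentiable, and the constants $h_{ij}$ need not be small or symmetric.

Several tools come from elsewhere. The potential in Lemma~\ref{length0} is a version with delays of the weighted sums of ordered states in \cite{HT}. Lemma~\ref{resolvent} is modeled on the $L^p$ sector estimate for symmetric Markov generators \cite{LP}. The use of heat kernel entropy to get a logarithmic bound on an arbitrary graph is borrowed from work on electrical flows \cite{GNS}. The lower bound uses the product of Salem and Zygmund \cite{SZ}. Finally, the condition $\sum\eps_k^2/k<\infty$ is analogous to the square Dini condition for elliptic measure \cite{FJK}.

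\section{Mathematical Preliminaries}\label{prelim}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell^1$ norm, and $\one=[1,\ldots,1]^{\rm T}$. Vector inequalities are componentwise. Fix $h\geq0$ and put $R=h+1$. The letters $c$ and $C$ denote positive constants that \emph{depend only on $h$} and may change between occurrences. Except in Example~\ref{two}, $n\geq3$. The following assumptions hold throughout.

\begin{assumption}\label{A1}
The matrix $A=(a_{ij})$ is nonnegative with zero diagonal, its graph is strongly connected, and $\sum_ja_{ij}=\sum_ja_{ji}\leq1$ for every $i$.
\end{assumption}

\begin{assumption}\label{A2}
A sequence $1\geq\eps_1\geq\eps_2\geq\cdots\geq0$ is given, and $\eps(t):=\eps_{\max\{1,\lceil t\rceil\}}$ for $t\in\mathbb R$. The delays $\tau_{ij}\geq0$ are continuous and satisfy $|\tau_{ij}(t)-h_{ij}|\leq\eps(t)$ for $t\geq0$, where $h_{ij}\in[0,h]$.
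\end{assumption}

The degree bound fixes the unit of time and gives $n\leq N\leq Rn$. The network is \emph{undirected} if $A=A^{\rm T}$. Let $\mathcal D$ be the set of functions $\phi:[-R,0]\to[0,1]^n$ with $1$-Lipschitz components. From now on, $x$ is the solution of \eqref{sys} with an initial function $\phi\in\mathcal D$. The next fact is standard.

\begin{lemma}\label{conv}
We have $0\leq x_i\leq1$ and $|\dot x_i|\leq1$. Moreover, $x(t)\to\alpha\one$ for some $\alpha\in[0,1]$, and $\dot x$ decays exponentially, at a rate that may depend on the network.
\end{lemma}

\begin{proof}
The smallest interval containing all $x_i(u)$, $t-R\leq u\leq t$, can only shrink as $t$ grows \cite[Proposition 1]{PC}. Its length bounds $|\dot x_i(t)|$. By an affine change of the states, suppose that it is $[0,1]$ at time $t$ and that $x_1(t)\geq1/2$. Afterwards $\dot x_i\geq-x_i+a_{ij}x_j(\cdot-\tau_{ij})$ for all $i,j$. By induction on $l$, an agent at distance $l$ from agent $1$ has a positive lower bound on $[t+l(R+1),t+n(R+1)]$ that depends only on $A$ and $R$. Hence the interval contracts by a fixed factor in time $n(R+1)$.
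\end{proof}

We will work with the limiting delay system driven by an input $f$,
\begin{equation}\label{forced}
\dot z_i=\sum_ja_{ij}g_{ij}+f_i,\qquad g_{ij}(t):=z_j(t-h_{ij})-z_i(t).
\end{equation}
Define
\[
(\X z)_i(t)=\sum_ja_{ij}[z_j(t-\tau_{ij}(t))-z_j(t-h_{ij})].
\]
Then $x$ solves \eqref{forced} with input $\xi:=\X x$. For $\nu\in\{0,1\}$ put
\[
S=\int_0^\infty|\xi|_1\,dt,\qquad W=n+S,\qquad Q_\nu(v)=\int_0^\infty(1+t)^\nu|v(t)|^2dt.
\]
By Lemma~\ref{conv}, $S$ and $Q_\nu(\dot x)$ are finite.

To a solution of \eqref{forced} we attach the measure $m_t$ on $\mathbb R$, of mass $N$, given by
\[
\int\varphi\,dm_t=\sum_i\varphi(z_i(t))+\sum_{i,j}a_{ij}\int_{t-h_{ij}}^t\varphi(z_j(u))\,du.
\]
Balance gives $\sum a_{ij}\varphi(z_j)=\sum a_{ij}\varphi(z_i)$. Hence, for $\varphi\in C^1$,
\begin{equation}\label{balance}
\frac d{dt}\int\varphi\,dm_t=-\sum_{i,j}a_{ij}\big[\varphi(z_i+g_{ij})-\varphi(z_i)-\varphi'(z_i)g_{ij}\big]+\sum_i\varphi'(z_i)f_i .
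\end{equation}
Taking $z=x$ and $\varphi(u)=u$ yields
\begin{equation}\label{error}
N(\alpha-\alpha^*)=\int_0^\infty\one^{\rm T}\xi\,dt,\qquad\text{so that}\qquad|\alpha-\alpha^*|\leq S/n .
\end{equation}

\begin{example}\label{two}
Let $n=2$, $a_{12}=a_{21}=1$, $h=0$, $\tau_{21}\equiv0$, and $\phi\equiv[1,0]^{\rm T}$. Let $\tau_{12}$ be a nonzero continuous function with values in $[0,1]$ and support in $(0,1/2)$. On $[0,1/2)$ we have $\dot x_2=x_1-x_2>0$, so $\one^{\rm T}\xi<0$ wherever $\tau_{12}>0$. Thus $\alpha<\alpha^*$, although the hypotheses of \cite[Corollary 3.1]{Hui} hold.
\end{example}

\begin{definition}
The \emph{worst-case error} $\mathcal E_0(n,\eps)$ is the supremum of $|\alpha-\alpha^*|$ over all $A$, $h_{ij}$, $\tau_{ij}$ satisfying Assumptions~\ref{A1} and~\ref{A2} and all $\phi\in\mathcal D$. The same supremum over undirected networks is $\mathcal E_1(n,\eps)$. We also set
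\[
\eta_\nu=\Big(\sum_{k=1}^{n^2}\frac{\eps_k^2}{k^\nu}\Big)^{1/2},\qquad\nu=0,1.
\]
\end{definition}

Monotonicity of $\eps_k$ implies
\begin{equation}\label{mono}
\eps_1\leq\eta_\nu,\qquad n\,\eps_{n^2}\leq\eta_0,\qquad\eps_n\sqrt{\log n}\leq\eta_1 .
\end{equation}

\section{Main Results}

\subsection{General Results for Balanced Networks}

We first bound the input $\xi$ by the speed of the solution. We then bound the speed by the input.

\begin{lemma}\label{mismatch}
If $z$ is locally Lipschitz on $[-R,\infty)$, then for $0<T\leq\infty$ and $\nu\in\{0,1\}$,
\begin{align}
\int_0^T|\X z|_1dt&\leq2\int_{-R}^T\eps(t)|\dot z|_1dt,\qquad \int_0^{n^2}\eps(t)|\dot z|_1dt\leq\eta_\nu\sqrt{nQ_\nu(\dot z)},\label{X1}\\
Q_\nu(\X z)&\leq C\eps_1^2\Big(\int_{-R}^0|\dot z|^2dt+Q_\nu(\dot z)\Big).\label{X2}
\end{align}
In particular,
\begin{equation}\label{split}
S\leq2Rn\eps_1+2\eta_\nu\sqrt{nQ_\nu(\dot x)}+2\eps_{n^2}\int_0^\infty|\dot x|_1dt .
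\end{equation}
\end{lemma}

\begin{proof}
Let $\Lambda_{ij}(t)=[h_{ij}-\eps(t),h_{ij}+\eps(t)]\cap[0,R]$. Then
\begin{equation}\label{point}
|(\X z)_i(t)|\leq\sum_ja_{ij}\int_{\Lambda_{ij}(t)}|\dot z_j(t-u)|\,du .
\end{equation}
Since $\Lambda_{ij}(t)\subseteq\Lambda_{ij}(t-u)$ for $u\geq0$, Fubini's theorem gives the first inequality. The second follows from the Cauchy--Schwarz inequality, because $1+t\geq k$ on $(k-1,k]$. Squaring \eqref{point} and using the bounds on the row and column sums of $A$ gives \eqref{X2}. For \eqref{split}, divide $[-R,\infty)$ at $0$ and $n^2$.
\end{proof}

Call a solution $z$ of \eqref{forced} on $t\geq0$ \emph{admissible} if $f$ is continuous, $|z_i|\leq1$ for all $i$, and the initial function lies in $\mathcal D$. Put $Z=0$ if that initial function is zero, and $Z=n$ otherwise.

\begin{lemma}\label{energy0}
Every admissible solution satisfies, with $\nu=0$,
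\begin{equation}\label{energy}
\int_0^\infty\sum_{i,j}a_{ij}g_{ij}^2\,dt+Q_\nu(\dot z)\leq C\Big(Z+\int_0^\infty|f|_1dt+Q_\nu(f)\Big).
\end{equation}
Consequently, if $\eps_1\leq c$, then, again with $\nu=0$,
\begin{equation}\label{energyx}
Q_\nu(\dot x)\leq CW,\qquad Q_\nu(\xi)\leq C\eps_1^2W .
\end{equation}
\end{lemma}

\begin{proof}
Integrate \eqref{balance} with $\varphi(u)=u^2$, and use $|\dot z|^2\leq2\sum a_{ij}g_{ij}^2+2|f|^2$. This proves \eqref{energy}. For $z=x$, insert \eqref{X2} and absorb $C\eps_1^2Q_\nu(\dot x)$ into the left side.
\end{proof}

\begin{lemma}\label{length0}
$\int_0^\infty|\dot x|_1dt\leq CnW$.
\end{lemma}

\begin{proof}
Take $z=x$. For $\delta>0$, let $\psi(u)=\sqrt{u^2+\delta^2}$ and $\Phi(t)=\iint\psi(u-v)\,dm_t(u)\,dm_t(v)$. By symmetry, $\dot\Phi(t)$ is twice the right side of \eqref{balance} for $\varphi=\psi*m_t$. This function satisfies $|\varphi'|\leq N$. Since $m_t$ has an atom of mass at least one at $x_i(t)$, the function $\varphi-\psi(\cdot-x_i(t))$ is convex. The bracket in \eqref{balance} is therefore at least $\psi(g_{ij})-\psi(0)\geq|g_{ij}|-\delta$. Integrating over $[0,T]$ and letting $\delta\to0$ and then $T\to\infty$, we obtain
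\[
\int_0^\infty\sum_{i,j}a_{ij}|g_{ij}|\,dt\leq N^2/2+NS .
\]
Finally, $|\dot x|_1\leq\sum a_{ij}|g_{ij}|+|\xi|_1$.
\end{proof}

These lemmas combine to give the first upper bound.

\begin{theorem}\label{up0}
Under Assumptions~\ref{A1} and~\ref{A2}, $|\alpha-\alpha^*|\leq C\min\{1,\eta_0\}$ for every $\phi\in\mathcal D$. If $\eta_0\leq c$, then also $S\leq Cn\eta_0$.
\end{theorem}

\begin{proof}
Since $\alpha,\alpha^*\in[0,1]$, we may assume that $\eta_0$ is small. By \eqref{mono}, \eqref{split}, \eqref{energyx}, and Lemma~\ref{length0}, $S\leq C\eta_0(n+S)$. Hence $S\leq Cn\eta_0$, and \eqref{error} applies.
\end{proof}

\subsection{Specialization to Undirected Networks}

In this subsection $A=A^{\rm T}$. Let $(Lu)_i=\sum_ja_{ij}(u_i-u_j)$ and $E(u)=u^{\rm T}Lu$. The eigenvalues of $L$ lie in $[0,2]$, so $|Lu|^2\leq2E(u)$. We will improve both Lemma~\ref{energy0} and Lemma~\ref{length0}. The starting point is a bound on the gain from $f$ to $\dot z$ in weighted norms.

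\begin{lemma}\label{resolvent}
Let $\sigma>0$ and $0<\kappa\leq1$, and let $\mu\in(0,\infty)^n$ satisfy
\begin{equation}\label{weight}
(L\mu)_i+\sigma\mu_i\geq\frac\kappa2\beta_i,\qquad\beta_i:=\sum_ja_{ij}\frac{(\mu_i-\mu_j)^2}{\mu_i+\mu_j}.
\end{equation}
If $z$ vanishes up to time $t_0$ and solves \eqref{forced} on $J=[t_0,t_1]$ with $f\in L^2(J)$, then
\[
\int_J\sum_i\frac{\dot z_i^2}{\mu_i}\,dt\leq\frac C\kappa\,e^{2\sigma(t_1-t_0)}\int_J\sum_i\frac{f_i^2}{\mu_i}\,dt .
\]
In particular, $\int_J|\dot z|^2dt\leq C\int_J|f|^2dt$.
\end{lemma}

\begin{proof}
Extend $f$ by zero, so that $z$ stays bounded. The Laplace transforms satisfy $\Delta(s)\hat z=\hat f$, where $(\Delta(s)u)_i=su_i+\sum_ja_{ij}(u_i-e^{-sh_{ij}}u_j)$. Write $\|u\|_\mu^2=\sum\mu_i|u_i|^2$. By Plancherel's theorem and duality, it suffices to prove
\begin{equation}\label{goal}
|s|U\leq C\kappa^{-1/2}F,\qquad U:=\|u\|_\mu,\quad F:=\|\Delta(s)^{\rm T}u\|_\mu,
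\end{equation}
for $u\in\mathbb C^n\setminus\{0\}$ and $s=\sigma+\ii\omega$. By conjugation we may take $\omega\geq0$. Put
\[
\gamma_{ij}=u_i-e^{-sh_{ji}}u_j,\qquad G^2=\sum_{i,j}\mu_ia_{ij}|\gamma_{ij}|^2,\qquad B^2=\sum_i\beta_i|u_i|^2 .
\]
Then $(\Delta^{\rm T}u)_i=su_i+\sum_ja_{ij}\gamma_{ij}$. Thus $|s|U\leq F+G$, and the number
\[
\Theta=sU^2+\sum_{i,j}\mu_ia_{ij}\bar u_i\gamma_{ij}
\]
satisfies $|\Theta|\leq UF$. From $2\,{\rm Re}(\bar u_i\gamma_{ij})\geq|\gamma_{ij}|^2+|u_i|^2-|u_j|^2$ and \eqref{weight} we get
\begin{equation}\label{real}
\sigma U^2+G^2+\frac\kappa2B^2\leq2\,{\rm Re}\,\Theta\leq2UF .
\end{equation}
If $|s|U\leq2F$, we are done. So assume $|s|U>2F$, which implies $|s|U\leq2G$. Then $|s|^2U^2\leq8UF$, and this proves \eqref{goal} for $|s|\geq1/R$.

Let $|s|<1/R$ and $\zeta_{ij}=e^{sh_{ji}}-1$. We have ${\rm Im}\,\zeta_{ij}\geq0$, $|\zeta_{ij}|\leq C|s|$, and
\begin{equation}\label{gam}
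\gamma_{ij}=(u_i-u_j)+\zeta_{ij}u_i-\zeta_{ij}\gamma_{ij}.
\end{equation}
It follows that $\sum\mu_ia_{ij}|u_i-u_j|^2\leq CG^2$. The quantity ${\rm Im}(\bar u_i(u_i-u_j))$ is antisymmetric in $i,j$, so
\[
\Big|\sum_{i,j}\mu_ia_{ij}\,{\rm Im}(\bar u_i(u_i-u_j))\Big|\leq\frac12\sum_{i,j}a_{ij}|\mu_i-\mu_j|\,|u_i|\,|u_i-u_j|\leq CBG .
\]
The second term of \eqref{gam} contributes a nonnegative amount to ${\rm Im}\,\Theta$. The third contributes at most $C|s|UG\leq CG^2$ in modulus. Therefore, by \eqref{real},
\[
\omega U^2\leq UF+C(BG+G^2)\leq C\kappa^{-1/2}UF .
\]
Together with $\sigma U^2\leq2UF$, this proves \eqref{goal}. For the last assertion take $\mu=\one$ and $\kappa=1$, and let $\sigma\to0$.
\end{proof}

Next we compare \eqref{forced} with a system without delays. Let $\rho$ be the diagonal matrix with entries $\rho_i=1+\sum_ja_{ij}h_{ij}\in[1,R]$, and let $P_t=\exp(-t\rho^{-1}L)$. For $t>0$ this is a positive stochastic matrix, and it preserves $\sum_i\rho_iu_i$.

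\begin{lemma}\label{compare}
Let $z$ be Lipschitz on $[t_0-h,t_0]$. Put $y=z$ up to time $t_0$ and $y(t)=P_{t-t_0}z(t_0)$ afterwards. Then, for $t\geq t_0$, $E(y(t))$ is nonincreasing and $y$ solves \eqref{forced} with an input $r$ such that
\[
\int_{t_0}^\infty|\dot y|^2dt\leq E(z(t_0)),\qquad\int_{t_0}^\infty|r|^2dt\leq CM(t_0),
\]
where $M(t_0):=|Lz(t_0)|^2+\int_{t_0-h}^{t_0}|\dot z|^2dt$.
\end{lemma}

\begin{proof}
Write $v=\dot y$. For $t>t_0$ we have $\frac d{dt}E(y)=-2v^{\rm T}\rho v$, which gives the monotonicity and the first bound. Also $\frac d{dt}v^{\rm T}\rho v=-2E(v)$ and $|\dot v|^2\leq2E(v)$. Hence
\begin{equation}\label{heat}
\sup_{t>t_0}|v|^2+\int_{t_0}^\infty\big(E(v)+|\dot v|^2\big)dt\leq C|Lz(t_0)|^2 .
\end{equation}
The choice of $\rho$ gives $r_i(t)=\sum_ja_{ij}\int_0^{h_{ij}}[v_j(t-u)-v_i(t)]\,du$, so
\[
|r(t)|^2\leq CE(v(t))+C\int_0^h|v(t-u)-v(t)|^2du .
\]
For $t\leq t_0+h$, the last integral is at most $CM(t_0)$. For later $t$, it is at most $C\int_{t-h}^t|\dot v|^2$. Now integrate and use \eqref{heat}.
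\end{proof}

\begin{lemma}\label{energy1}
For undirected networks, Lemma~\ref{energy0} also holds with $\nu=1$. Moreover, $\int_0^\infty E(x)\,dt\leq CW$ if $\eps_1\leq c$.
\end{lemma}

\begin{proof}
Let $z$ be admissible. Since $E(z(t))\leq\sum a_{ij}g_{ij}^2+h\int_{t-h}^t|\dot z|^2$, the integral $\int_0^\infty E(z)\,dt$ is bounded by the right side of \eqref{energy} with $\nu=0$. Given $t_0\geq0$, take $y$ from Lemma~\ref{compare}. The difference $z-y$ vanishes up to $t_0$ and has input $f-r$. Lemma~\ref{resolvent} therefore gives
\[
\int_{t_0}^\infty|\dot z|^2dt\leq C\Big(E(z(t_0))+\int_{t_0-h}^{t_0}|\dot z|^2dt+\int_{t_0}^\infty|f|^2dt\Big).
\]
Integration over $t_0\geq0$ proves \eqref{energy} with $\nu=1$. Then \eqref{energyx} follows as before.
\end{proof}

Lemma~\ref{energy1} controls the arc length up to times polynomial in $n$. A network with very small weights can keep moving for much longer. To handle all time scales together, we use the following norms. For $T\geq1$ and a bounded interval $J$, let
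\[
\mathcal W_T=\{w\in(0,\infty)^n:Lw+w/T\geq0\},\qquad[v]_{T,J}^2=\inf_{w\in\mathcal W_T}|w|_1\int_J\sum_i\frac{v_i^2}{w_i}\,dt .
\]

\begin{lemma}\label{norms}
Let $J=[t_0,t_1]\subset[0,\infty)$.
\begin{enumerate}
\item[(i)] $[\cdot]_{T,J}$ is a norm, and $|J|^{-1/2}\int_J|v|_1dt\leq[v]_{T,J}\leq(n\int_J|v|^2dt)^{1/2}$.
\item[(ii)] $[v]_{2T,J}\leq\sqrt2\,[v]_{T,J}$.
\item[(iii)] $[\xi]_{T,J}\leq C\eps(t_0)[\dot x]_{T,[t_0-R,t_1]}$.
\item[(iv)] If $|J|\leq2T$ and $z,f$ are as in Lemma~\ref{resolvent}, then $[\dot z]_{T,J}\leq C\sqrt{\log n}\,[f]_{T,J}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The set $\mathcal W_T$ is a convex cone. By scaling, $2[v]_{T,J}=\inf_w(|w|_1+\int_J\sum v_i^2/w_i\,dt)$. The triangle inequality now follows from $(v+v')^2/(w+w')\leq v^2/w+v'^2/w'$. The two bounds follow from the Cauchy--Schwarz inequality and the choice $w=\one$.

(ii) For $w\in\mathcal W_T$ put $w'=w+(I+2TL)^{-1}w$. The inverse is doubly stochastic, so $w'\geq w$ and $|w'|_1=2|w|_1$. Also $Lw'+w'/(2T)=Lw+w/T\geq0$.

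(iii) Every $w\in\mathcal W_T$ satisfies $\sum_ja_{ij}w_j\leq2w_i$. By \eqref{point}, for $t\in J$,
\[
\frac{\xi_i(t)^2}{w_i}\leq4\eps(t_0)\sum_ja_{ij}\int_{\Lambda_{ij}(t_0)}\frac{\dot x_j(t-u)^2}{w_j}\,du .
\]
Sum over $i$ and integrate over $J$.

(iv) Let $w\in\mathcal W_T$ with $|w|_1=1$. Put $\tilde w=w+\one/n\in\mathcal W_T$, $\kappa=1/\log n$, $p=1+\kappa$, and $\mu_i=\tilde w_i^{1/p}$. Since $1/n\leq\tilde w_i\leq2$, we have $1/2\leq\mu_i/\tilde w_i\leq e$. Taylor's theorem gives
\[
b^p-1\geq p(b-1)+\frac{p\kappa}2\,\frac{(b-1)^2}{b+1},\qquad b>0 .
\]
Taking $b=\mu_j/\mu_i$, we obtain
\[
\frac{\mu_i^p}T\geq\sum_ja_{ij}(\mu_j^p-\mu_i^p)\geq p\mu_i^{p-1}\Big(-(L\mu)_i+\frac\kappa2\beta_i\Big).
\]
Thus \eqref{weight} holds with $\sigma=1/T$. Apply Lemma~\ref{resolvent}, use $\tilde w\geq w$ and $|\tilde w|_1=2$, and take the infimum over $w$.
\end{proof}

\begin{lemma}\label{entropy}
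There is a function $\mathcal I\geq0$, depending only on $A$ and $\rho$, with $\int_0^\infty\mathcal I\,ds\leq n\log N$ and the following property. If $T\geq1$, $t_0\in[T/4,T/2]$, and $y(t)=P_{t-t_0}u$, then
\[
[\dot y]_{T,[T,2T]}^2\leq CE(u)\int_{T/4}^{T/2}\mathcal I(s)\,ds .
\]
\end{lemma}

\begin{proof}
Fix $i$ and put $q_j(s)=P_s(i,j)/\rho_j\leq1$. Then $\rho\dot q=-Lq$ and $\sum\rho_jq_j=1$. Define
\[
\mathcal I_i(s)=\frac12\sum_{j,l}a_{jl}\frac{(q_j-q_l)^2}{q_j+q_l},\qquad\mathcal I=\sum_i\mathcal I_i .
\]
The entropy $\sum_j\rho_jq_j\log q_j$ lies in $[-\log N,0]$. Its derivative is
\[
-\frac12\sum_{j,l}a_{jl}(q_j-q_l)(\log q_j-\log q_l)\leq-\mathcal I_i .
\]
Hence $\int_0^\infty\mathcal I_i\,ds\leq\log N$.

Let $\Gamma_j(v)=\sum_la_{jl}(v_j-v_l)^2$ and $b=\int_{t_0}^{2T}\Gamma(y(t))\,dt$, so that $|b|_1\leq4TE(u)$. We may assume $b\neq0$. For $t\in[T,2T]$ and $s\in[T/4,T/2]$ we have $\dot y_i(t)=-q(s)^{\rm T}Ly(t-s)$. The Cauchy--Schwarz inequality over the edges gives $\dot y_i(t)^2\leq\mathcal I_i(s)\sum_jq_j(s)\Gamma_j(y(t-s))$. Therefore
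\begin{equation}\label{fisher}
\int_T^{2T}\dot y_i^2\,dt\leq\mathcal I_i(s)\,(P_sb)_i .
\end{equation}
Put $w=(RT)^{-1}\int_0^\infty e^{-s/(RT)}P_sb\,ds$. Then $Lw+\rho w/(RT)=\rho b/(RT)\geq0$, so $w\in\mathcal W_T$. Also $|w|_1\leq R|b|_1$. Take square roots in \eqref{fisher}, average over $s\in[T/4,T/2]$, and apply the Cauchy--Schwarz inequality again. This gives
\[
\int_T^{2T}\dot y_i^2\,dt\leq\frac{Cw_i}T\int_{T/4}^{T/2}\mathcal I_i\,ds .
\]
Using this $w$ in the definition of the norm completes the proof.
\end{proof}

\begin{lemma}\label{length1}
If the network is undirected and $\eta_1\leq c$, then $\int_0^\infty|\dot x|_1dt\leq C\sqrt{nW\log n}$.
\end{lemma}

\begin{proof}
Let $T_*=8Rn$. By Lemma~\ref{energy1}, the integral over $[0,T_*]$ is at most
\[
\sqrt{n\log(1+T_*)\,Q_1(\dot x)}\leq C\sqrt{nW\log n}.
\]
Put $Y(T)=\sqrt T\,[\dot x]_{T,[T,2T]}$ and $\Sigma=\sum_{k\geq0}Y(2^kT_*)$. By Lemma~\ref{norms}(i), the remaining integral is at most $\Sigma$, and each $Y(T)$ is at most $C\sqrt{nW}$. By Lemma~\ref{conv}, $\Sigma<\infty$.

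Fix $T\geq T_*$, and let $M$ be as in Lemma~\ref{compare} with $z=x$. Equation \eqref{sys} can be written as $(Lx)_i=-\dot x_i-\sum_ja_{ij}\int_{t-\tau_{ij}}^t\dot x_j$. Hence $M(t)\leq C(|\dot x(t)|^2+\int_{t-R}^t|\dot x|^2)$. Choose $t_0\in[T/4,T/2]$ at which both $E(x)$ and $M$ are at most three times their averages over this interval. Then
\[
TE(x(t_0))\leq C\int_{T/4}^{T/2}E(x)\,dt,\qquad M(t_0)\leq\frac CT\int_{T/8}^{T/2}|\dot x|^2dt\leq\frac{CW}{T^2}.
\]
Take $y$ and $r$ from Lemma~\ref{compare}. Lemma~\ref{norms}(iv), applied to $x-y$ on $J=[t_0,2T]$, gives
\[
Y(T)\leq\sqrt T\,[\dot y]_{T,[T,2T]}+C\sqrt{T\log n}\,\big([\xi]_{T,J}+[r]_{T,J}\big).
\]
We have $t_0\geq n$ and $t_0-R\geq T/8$. So Lemma~\ref{entropy} and Lemma~\ref{norms}(i)--(iii) yield
\begin{align*}
Y(T)\leq{}&C\Big(\int_{T/4}^{T/2}E(x)\,dt\Big)^{1/2}\Big(\int_{T/4}^{T/2}\mathcal I\,ds\Big)^{1/2}\\
&+C\eps_n\sqrt{\log n}\,\sum_{l=0}^3Y(T/2^l)+C\sqrt{\frac{nW\log n}T}.
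\end{align*}
Sum over $T=2^kT_*$, $k\geq0$. The Cauchy--Schwarz inequality, Lemmas~\ref{energy1} and~\ref{entropy}, and \eqref{mono} give
\[
\Sigma\leq C\sqrt{nW\log n}+C\eta_1\big(\Sigma+\sqrt{nW}\big).
\]
For small $\eta_1$, the term $C\eta_1\Sigma$ can be absorbed into the left side.
\end{proof}

We can now prove the second upper bound.

\begin{theorem}\label{up1}
Under Assumptions~\ref{A1} and~\ref{A2}, if $A=A^{\rm T}$, then $|\alpha-\alpha^*|\leq C\min\{1,\eta_1\}$ for every $\phi\in\mathcal D$. If $\eta_1\leq c$, then also $S\leq Cn\eta_1$.
\end{theorem}

\begin{proof}
Again we may assume that $\eta_1$ is small. By \eqref{mono}, \eqref{split}, and Lemmas~\ref{energy1} and~\ref{length1}, $S\leq C\eta_1\sqrt{nW}\leq C\eta_1(n+S)$. The claims follow as in Theorem~\ref{up0}.
\end{proof}

\subsection{Matching Lower Bounds on Rings}

Index the agents modulo $n$. For $\nu=0$ we use the directed ring, whose nonzero weights are $a_{j,j+1}=1$. For $\nu=1$ we use the undirected ring, whose nonzero weights are $a_{j,j\pm1}=1/2$. The initial function will keep the ring moving on every time scale up to $n^2$. The delays will lengthen whenever an older value of the sender is larger.

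\begin{theorem}\label{low}
Let $n\geq3$, $h\geq0$, $\nu\in\{0,1\}$, and $1\geq\eps_1\geq\eps_2\geq\cdots\geq0$. Consider the corresponding ring with all $h_{ij}=h$. There exist $\phi\in\mathcal D$ and $C^\infty$ delays, with $h\leq\tau_{ij}(t)\leq h+\eps(t)$ for all $t$ and $\tau_{ij}(t)=h$ for $t\geq n^2$, such that
\[
\alpha-\alpha^*\geq c\min\{1,\eta_\nu\}.
\]
\end{theorem}

\begin{proof}
Write $\eta=\eta_\nu$. After multiplying the sequence by a factor at most one, it suffices to prove $\alpha-\alpha^*\geq c\eta$ when $\eta$ is positive and smaller than a constant depending only on $h$.

\emph{Step 1: the modes.} For $\theta\in(2\pi/n)\mathbb Z$, the function $e^{\lambda t+\ii\theta j}$ solves the limiting delay system if and only if
\begin{equation}\label{char}
(1+\lambda)e^{h\lambda}=\begin{cases}e^{\ii\theta},&\nu=0,\\ \cos\theta,&\nu=1.\end{cases}
\end{equation}
For small $\theta$, the inverse function theorem gives a root $\lambda=\ii\theta/R+O(\theta^2)$ if $\nu=0$, and a root $\lambda=-\theta^2/(2R)+O(\theta^4)$ if $\nu=1$. So there is $\theta_*\in(0,1]$, depending only on $h$, such that
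\begin{equation}\label{roots}
c\theta^{1+\nu}\leq|\lambda|\leq C\theta^{1+\nu},\qquad|{\rm Re}\,\lambda|\leq C\theta^2
\end{equation}
for $0<\theta\leq\theta_*$. Let $\theta_k=2\pi4^k/n$, let $K\geq0$ be the largest integer with $\theta_K\leq\theta_*$, and let $\lambda_0,\ldots,\lambda_K$ be the corresponding roots.

For finitely many $n$ there is no such $K$. In that case take $K=0$ and any root $\lambda_0$ of \eqref{char} for $\theta_0$. A root exists, since $w\mapsto we^w$ maps $\mathbb C$ onto $\mathbb C$, and it is nonzero. Thus \eqref{roots} still holds after adjusting the constants. In all cases the times $T_k=n^2/16^k=(2\pi/\theta_k)^2$ satisfy $1\leq T_K\leq C$.

\emph{Step 2: the initial function.} Put $b_k=T_k^{(1-\nu)/2}\eps(T_{k+1})$ for $k<K$, and $b_K=\eps_1$. The terms $\eps_l^2/l^\nu$ with $T_{k+1}<l\leq T_k$ sum to at most $16b_k^2$. Those with $l\leq T_K$ sum to at most $Cb_K^2$. Hence $|b|\geq c\eta$. Let $\gamma_k=b_k/|b|$ and
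\[
\Psi(u)={\rm Im}\prod_{k=0}^K\big(1+\ii\gamma_k\cos4^ku\big).
\]
Then $|\Psi|\leq\prod(1+\gamma_k^2)^{1/2}\leq\sqrt e$. The integers $\sum_{k\leq K}s_k4^k$ with $s_k\in\{0,\pm1\}$ are distinct and have modulus less than $n/2$. Therefore $j\mapsto\Psi(2\pi j/n)$ has mean zero and has discrete Fourier coefficient $\gamma_k/2$ at frequency $\theta_k$. Define
\[
\phi_j(t)=\frac12+c_0\Big[\Psi(2\pi j/n)+\sum_{k=0}^K\gamma_k\,{\rm Re}\big((e^{\lambda_kt}-1)e^{\ii\theta_kj}\big)\Big].
\]
Since $\sum|\lambda_k|\leq C$, we have $\phi\in\mathcal D$ for a constant $c_0>0$ depending only on $h$.

Let $x^0$ solve the limiting delay system with this initial function. The Fourier modes decouple, so for all $t\geq-R$,
\begin{equation}\label{modes}
\frac1n\sum_jx^0_j(t)=\frac12,\qquad\frac1n\sum_jx_j^0(t)e^{-\ii\theta_kj}=\frac{c_0\gamma_k}2e^{\lambda_kt}.
\end{equation}

\emph{Step 3: the delays.} Put $d(t)=x^0(t-h-\eps(t))-x^0(t-h)$. Since $\eps_1\leq\eta$ is small, $|e^{-\lambda_k\eps(t)}-1|\geq|\lambda_k|\eps(t)/2$. By \eqref{roots} and \eqref{modes}, for $0\leq t\leq T_k$,
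\[
\sum_j\max\{d_j(t),0\}=\frac12|d(t)|_1\geq cn\gamma_kT_k^{-(1+\nu)/2}\eps(t).
\]
Use this bound on $[T_{k+2},T_{k+1}]$ for $k<K$, and on $[0,T_{K+1}]$ for $k=K$. These intervals do not overlap, so
\[
\int_0^{n^2}\sum_j\max\{d_j,0\}\,dt\geq cn\sum_k\gamma_kb_k\geq cn\eta .
\]
Let $\tau_{ij}=h+\eps\chi_j$, where for the moment $\chi_j$ is the indicator of $\{t\in[0,n^2]:d_j(t)>0\}$. The columns of $A$ sum to one, so the left side above equals $\int_0^\infty\one^{\rm T}\X x^0dt$. Now approximate each $\chi_j$ in $L^1$ by a smooth function with values in $[0,1]$ and compact support in $(0,n^2)\setminus\mathbb Z$. Since $x^0$ is Lipschitz, we obtain delays of the required kind with
\begin{equation}\label{first}
\int_0^\infty\one^{\rm T}\X x^0\,dt\geq cn\eta .
\end{equation}

\emph{Step 4: the remainder.} Let $x$ solve \eqref{sys} with these delays and the initial function $\phi$. Then $z=x-x^0$ is admissible, with $Z=0$ and input $\xi$. Theorem~\ref{up0} or~\ref{up1} gives $S\leq Cn\eta$, and then \eqref{energyx} gives $Q_\nu(\xi)\leq Cn\eta^2$. By \eqref{energy}, $Q_\nu(\dot z)\leq Cn\eta$. Since $\X z$ vanishes after time $n^2$, \eqref{X1} yields
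\[
\int_0^\infty|\X z|_1dt\leq2\eta\sqrt{nQ_\nu(\dot z)}\leq Cn\eta^{3/2}.
\]
Finally $\xi=\X x^0+\X z$, so \eqref{error} and \eqref{first} give $N(\alpha-\alpha^*)\geq cn\eta-Cn\eta^{3/2}$. As $N=Rn$ and $\eta$ is small, the theorem follows.
\end{proof}

Theorems~\ref{up0}, \ref{up1}, and~\ref{low} together determine the worst-case error.

\begin{corollary}\label{main}
For $n\geq3$, $\nu\in\{0,1\}$, and every sequence $1\geq\eps_1\geq\eps_2\geq\cdots\geq0$,
\[
c\min\{1,\eta_\nu\}\leq\mathcal E_\nu(n,\eps)\leq C\min\{1,\eta_\nu\}.
\]
Moreover, $\lim_{\delta\downarrow0}\sup_n\mathcal E_\nu(n,\delta\eps)=0$ if and only if $\sum_{k\geq1}\eps_k^2/k^\nu<\infty$. Both statements remain true if only smooth, eventually constant delays are allowed.
\end{corollary}

\begin{proof}
The two-sided bound restates the three theorems. It shows that $\sup_n\mathcal E_\nu(n,\delta\eps)$ is $O(\delta)$ if the series converges, and is at least $c$ for every $\delta\in(0,1]$ if the series diverges.
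\end{proof}

\begin{example}
Let $0<\delta\leq1$. If $\eps_k=\delta$, the worst-case error has order $\min\{1,\delta n\}$ on balanced networks and $\min\{1,\delta\sqrt{\log n}\}$ on undirected ones. If $\eps_k=\delta/\sqrt k$, these orders become $\min\{1,\delta\sqrt{\log n}\}$ and $\delta$. If $\eps_k=\delta(1+\log k)^{-a}$ with $a\geq0$, the error on undirected networks is $O(\delta)$ uniformly in $n$ exactly when $a>1/2$. For $h=0$, all of these are statements about the distance from the consensus value to the initial average.
\end{example}

\section{Conclusion}

For balanced linear networks with Lipschitz initial functions and a monotone bound on the delay mismatch, we have found the worst-case error in the consensus value predicted by the limiting delay system, up to factors depending only on $h$. Convergence of the delays does not by itself make this error small in large networks. The criterion is square summability of the mismatch for directed networks and a square Dini condition for undirected ones, and rings attain the worst order in both classes. We have not determined how the constants depend on $h$, or the corresponding bounds for nonlinear protocols.

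\end{document}
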